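\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Rem}{Remark}[section]
\numberwithin{equation}{section}

\def\bbe{\mathbb E}
\def\bbp{\mathbb P}
\def\bbr{\mathbb R}
\def\bbz{\mathbb Z}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\osc}{osc}

\begin{document}

\title{Gaussian asymptotics for the longest increasing subsequence of a
diffusive random walk on a large cycle, and for up-right matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $(X_n)_{n\ge0}$ be a random walk on the integers modulo $m$,
whose step law is fixed, has mean zero and finite variance $s^2$, and
generates $\bbz$. Write $LI_n$ for the length of the longest weakly
increasing subsequence of $X_1,\dots,X_n$, and $L_m$ for the limit in law of
$(LI_n-n/m)/\sqrt n$. Kuperberg's conjecture on cyclic Markov words would
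give $L_m$ Tracy--Widom fluctuations for large $m$. We prove instead that
$L_m-\bbe L_m$ converges to a normal law of variance $1/(3s^2)$, and that
$\bbe L_m\sim(8/s)(\kappa/3)^{3/4}(\log m)^{3/4}$. Here $\kappa$ is the
non-explicit constant of a quadratic variational problem in a Brownian
potential. Any fixed number of top rows of the RSK Young diagram share one
normal fluctuation, and the normal limit persists if $m\to\infty$ with
$m\le n^{1/15}$. The same Brownian functional governs binary words indexed
by the plane. For $n$ uniform points of the square with independent fair
signs, we show that the number of points left out by a maximum up-right
matching has mean asymptotic to $8(\kappa/6)^{3/4}\sqrt n(\log n)^{3/4}$,
has variance asymptotic to $n$, and is asymptotically normal.
\end{abstract}

\section{Introduction}

Since the work of Baik, Deift and Johansson \cite{BDJ}, longest increasing
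subsequences have been expected to fluctuate like largest eigenvalues. For a
word of $n$ iid letters, uniform on an ordered alphabet of size $m$, the
rescaled Robinson--Schensted--Knuth (RSK) shape converges to the spectrum of
the traceless $m\times m$ Gaussian Unitary Ensemble (GUE). The top row has
length $LI_n$, and the Tracy--Widom law appears when $m\to\infty$
(see \cite{TW}, \cite{Jo}). Kuperberg \cite{Ku} conjectured that, up to
scale, the GUE limit also holds for cyclic Markov chains, that is, for random
walks on $\bbz/m\bbz$. Chistyakov and G\"otze \cite{ChG} proved this for
$m=2$. Houdr\'e and Litherland \cite{HL1} gave an elementary proof, which is
our starting point. In \cite{HL2} they expressed the limit $L_m$ of
$(LI_n-n/m)/\sqrt n$ as a functional of correlated Brownian motions, and
showed that the conjecture holds for $m=3$ but not in general for $m\ge4$.
Houdr\'e and Kidonakis \cite{HK} have since found a cyclic chain for which
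$L_4$ is not the top eigenvalue of any centered Gaussian $4\times4$ Hermitian
matrix. These results do not say what $L_m$ looks like on a large alphabet,
where one could still hope to recover the Tracy--Widom law.

We answer this question for diffusive walks. The step law is a fixed law on
$\bbz$ with mean zero and finite variance $s^2$, and its support generates
$\bbz$. Aperiodicity is not required, so simple random walk is included. We
show (Theorem \ref{thmcyc}) that, as $m\to\infty$,
\begin{equation}\label{main1}
\bbe L_m\sim\frac8s\Big(\frac\kappa3\log m\Big)^{3/4},\qquad
L_m-\bbe L_m\Rightarrow N\Big(0,\frac1{3s^2}\Big).
\end{equation}
For iid letters, by contrast, $L_m\to2$ with fluctuations of order
$m^{-2/3}$. The constant in \eqref{main1} is $\kappa=\lim A_N/\log N$, where
\begin{equation}\label{AN}
A_N=\frac1N\,\bbe\max_{\substack{h\in\bbr^{N+1}\\h_0=h_N=0}}\
\sum_{i=1}^N\Big(\beta_i(h_i)-\frac12(h_i-h_{i-1})^2\Big)
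\end{equation}
and the $\beta_i$ are independent two-sided standard Brownian motions.

The binary formula of \cite{HL1} leads to the same problem by a second route.
It makes sense for words indexed by any partially ordered set, and for random
points of the plane it computes the number $U_n$ of points left out by a
maximum up-right matching. This quantity was introduced by Karp, Luby and
Marchetti-Spaccamela \cite{KLM} in the analysis of bin packing. By theorems
of Shor \cite{Sh}, Leighton and Shor \cite{LS}, and Rhee and Talagrand
\cite{RT}, its mean is of order $\sqrt n(\log n)^{3/4}$. As far as we know,
neither the existence of a limiting constant nor a limit law had been
established. For $n$ uniform points of the square with independent fair
signs, we prove (Theorem \ref{thmpl}) that
\begin{equation}\label{main2}
\bbe U_n\sim8\sqrt n\Big(\frac\kappa6\log n\Big)^{3/4},\qquad
\frac{U_n-\bbe U_n}{\sqrt n}\Rightarrow N(0,1).
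\end{equation}

The closest earlier work is that of Otto, Palmieri and Wagner \cite{OPW}.
They proved that $A_N/\log N$ converges, and they proposed \eqref{AN} as the
linearization of an isotropic $(\log n)^{3/4}$ problem coming from the random
field Ising model (see also \cite{DEP} on models such as \eqref{AN}). We
carry out such a linearization for monotone paths, and reprove the
convergence of $A_N/\log N$ on the way. Two facts make this possible.
Brownian scaling gives the curvature of the mean exactly. Also, optimal paths
are nested, so that an inequality of Maurey and Pisier \cite{Pi} controls
their weights uniformly with no logarithmic loss. The comparison of curvature
with fluctuations goes back to Newman and Piza \cite{NP}. The normal limits
come from bounding the variance of the optimum minus a linear statistic, as
del Barrio and Loubes \cite{dBL} did for transportation costs.

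We do not evaluate $\kappa$. The normal limits are centered at exact means,
which we determine only to leading order. Walks with a drift behave
differently (Remark \ref{drift}), and we do not find their limit law.

\section{Combinatorics}

We begin with the pathwise formulas behind \eqref{main1} and \eqref{main2}.
Let $y=(y^1,\dots,y^m)$ be a continuous function or a step function on
$[0,T]$, with $y(0)=0$. A {\it path} is a sequence
$0=t_0\le t_1\le\dots\le t_m=T$. It occupies the letter $r$ during
$(t_{r-1},t_r]$, and its weight is
\begin{equation}\label{weight}
y[t]=\sum_{r=1}^m\big(y^r(t_r)-y^r(t_{r-1})\big)
=y^m(T)+\sum_{r=1}^{m-1}(y^r-y^{r+1})(t_r).
\end{equation}
For $\ell\le m$, let $\Lambda_\ell(y)$ be the largest total weight of $\ell$
paths, each of which always occupies a strictly smaller letter than the next
one. This functional is unchanged by a reparametrization of time, and
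\begin{equation}\label{lip}
|\Lambda_\ell(y)-\Lambda_\ell(z)|\le2\ell m\sup_{r,t}|y^r(t)-z^r(t)|.
\end{equation}
Now take a word $X_1,\dots,X_n$ on $\{1<\dots<m\}$. Let $a^r_i$ count the
letters $r$ among its first $i$ letters, and let
$R^1_n=LI_n,R_n^2,\dots$ be the row lengths of its RSK diagram. Greene's
theorem, in the form given in \cite[Theorem 3.1]{HL2}, says that
\begin{equation}\label{greene}
R^1_n+\dots+R^\ell_n-\frac{\ell n}m=\Lambda_\ell(y),\qquad
y^r(t)=a^r_{\lfloor t\rfloor}-\frac{\lfloor t\rfloor}m,\quad0\le t\le n.
\end{equation}

Next, let distinct points $x_1,\dots,x_n$ of $[0,1]^2$, ordered
coordinatewise, carry letters from $\{\alpha_1<\alpha_2\}$. An
{\it inversion} is a pair $x_i\le x_j$ with $\alpha_2$ at $x_i$ and
$\alpha_1$ at $x_j$, and an {\it up-right matching} is a set of disjoint
inversions. Put $Z_i=1$ if $x_i$ carries $\alpha_1$ and $Z_i=-1$ otherwise.
Write $S(D)=\sum_{x_i\in D}Z_i$ and $S=S([0,1]^2)$. Call $D$ a
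{\it down-set} if $x\le x'\in D$ implies $x\in D$. A subword has no inversion
exactly when some down-set contains all its letters $\alpha_1$ and none of
its letters $\alpha_2$. The longest such subword therefore has length
$n/2-S/2+\max_DS(D)$, the planar form of the binary formula of \cite{HL1}.
By K\"onig's theorem, this length is $n$ minus the size of a maximum up-right
matching. Hence the number of unmatched points is
\begin{equation}\label{Un}
U_n=2\max_{D\ \text{down-set}}S(D)-S.
\end{equation}

Both problems will be reduced to the following one. Given continuous
functions $W_1,W_2,\dots$ on $\bbr$, integers $a<b$ and reals $u\le v$, set
\begin{equation}\label{H}
H_{a,b}(u,v)=\max_{u\le t_{a+1}\le\dots\le t_b\le v}\ \sum_{r=a+1}^bW_r(t_r),
\end{equation}
and set $H_{a,a}=0$. For $a\le b\le c$,
\begin{equation}\label{concat}
H_{a,c}(u,v)=\max_{u\le w\le v}\big(H_{a,b}(u,w)+H_{b,c}(w,v)\big).
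\end{equation}
Replacing two vectors $t,t'$ by their coordinatewise minimum and maximum
preserves their total weight. Thus, with $H=H_{a,b}$,
\begin{equation}\label{super}
H(u,v)+H(u',v')\le H(u\wedge u',v\wedge v')+H(u\vee u',v\vee v').
\end{equation}
The same exchange shows that \eqref{H} has a largest maximizer $t(u,v)$, and
that each coordinate $t_r(u,v)$ is nondecreasing in $u$ and in $v$.

\section{Brownian Maximizers}

From now on the $W_r$ are independent two-sided standard Brownian motions.
For fixed $u$ and $v$, the maximizer in \eqref{H} is then a.s.\ unique
\cite[Lemma 2.6]{KP}. We write $\widetilde Y=Y-\bbe Y$, $\|\cdot\|_p$ for the
$L^p(\bbp)$ norm, and $\osc$ for supremum minus infimum. In this section and
the next, $c$ and $C$ are positive absolute constants which may change from
line to line. Let
$$F(k)=\bbe H_{0,k}(0,1),\qquad g_k=\frac{F(k)}{\sqrt k},\qquad
\delta_k=g_k^{-2/3},$$
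so that $F(k)\delta_k^2=\sqrt{k\delta_k}$. Our first aim is to show that the
maximizer fluctuates by at most order $\delta_k$.

By Brownian scaling, $t(u,v)$ has the law of $u+(v-u)t(0,1)$, and
\begin{equation}\label{scale}
\bbe H_{a,a+k}(u,v)=F(k)\sqrt{v-u}.
\end{equation}
The function $F$ is nondecreasing, since one may take $t_k=1$. It is also
subadditive, since one may drop a constraint $t_r\le t_{r+1}$. Hence
$F(k)\le(2k/j)F(j)$ for $1\le j\le k$. As $j\delta_j=j^{4/3}F(j)^{-2/3}$,
this gives
\begin{equation}\label{jdelta}
j\delta_j\le2k\delta_k,\qquad1\le j\le k.
\end{equation}

We use the Maurey--Pisier inequality \cite{Pi} in the following form. Let $W$
be any continuous centered Gaussian process and $W'$ an independent copy. Let
$Y_1,\dots,Y_q$ be linear combinations of maxima such as \eqref{H} and of
values of $W$. Obtain $Y'_j$ from $Y_j$ by freezing the maximizers chosen by
$W$ and then replacing $W$ by $W'$. Then, for $p\ge1$,
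\begin{equation}\label{pisier}
\big\|\max_j|\widetilde Y_j|\big\|_p\le\frac\pi2\big\|\max_j|Y'_j|\big\|_p.
\end{equation}
Indeed, let $W^\omega=W\sin\omega+W'\cos\omega$. A maximum evaluated at
$W^\omega$ is Lipschitz in $\omega$, and its derivative, where it exists, is
the weight of any maximizer under $\partial_\omega W^\omega$. The pair
$(W^\omega,\partial_\omega W^\omega)$ has the law of $(W,W')$. Integrating
over $[0,\pi/2]$ and applying the inequalities of Jensen and Minkowski gives
\eqref{pisier}.

Apply \eqref{pisier} to the differences $H(u,v)-H(u,v_0)$, for finitely many
$v\in[v_0,v_1]$. Since $t_r(u,v)$ is nondecreasing in $v$, the process
$v\mapsto\sum_rW'_r(t_r(u,v))$ has independent centered Gaussian increments
given $W$. Doob's inequality and the continuity of $H$ therefore yield
\begin{equation}\label{osc}
\Big\|\osc_{v_0\le v\le v_1}\widetilde H(u,v)\Big\|_{2p}
\le C\sqrt p\,\Big\|\sum_r\big(t_r(u,v_1)-t_r(u,v_0)\big)\Big\|_p^{1/2}.
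\end{equation}
The corresponding bound holds when $u$ varies and $v$ is fixed.

Now fix $1\le r\le k$. By \eqref{concat}, the coordinate $t_r=t_r(0,1)$ of
the maximizer of $H_{0,k}(0,1)$ maximizes
$$Y(w)=H_{0,r}(0,w)+H_{r,k}(w,1),\qquad0\le w\le1.$$
Set
$$\rho^2=F(r)^2+F(k-r)^2,\qquad\tau=\tau_{k,r}=F(r)^2/\rho^2.$$
Write $w=\sin^2\omega$ and $\tau=\sin^2\omega_0$, with angles in $[0,\pi/2]$.
Then \eqref{scale} gives $\bbe Y(w)=\rho\cos(\omega-\omega_0)$. In particular
$\rho\le F(k)$, while $F(k)\le\sqrt2\rho$ by subadditivity. Since
$(w-\tau)^2\le\sin^2(\omega-\omega_0)\le2(1-\cos(\omega-\omega_0))$,
\begin{equation}\label{curv}
\bbe Y(\tau)=\rho,\qquad\bbe Y(w)\le\rho-\tfrac13F(k)(w-\tau)^2.
\end{equation}
All the times involved lie in $[0,1]$, so \eqref{pisier} and \eqref{osc} give
\begin{equation}\label{crude}
\big\|\sup_w|\widetilde Y(w)|\big\|_2\le C\sqrt k,\qquad
\|\widetilde H_{0,k}(0,1)\|_2\le C\sqrt k.
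\end{equation}
Thus $\rho\le F(k)\le\rho+C\sqrt k$. Applying this to $ik$ Brownian motions,
split after the first $k$, we find by induction on $i$ that
\begin{equation}\label{slow}
g_k\le g_{ik}\le g_k+Ci,\qquad i,k\ge1.
\end{equation}
In particular $\delta_k\le\delta_1<2$.

To sharpen \eqref{crude}, fix $p\ge1$ and an integer $k_0$. Let $d$ be the
least number in $[1,\infty)$ such that $\|t_r-\tau_{k,r}\|_p\le d\delta_k$
for all $r\le k\le k_0$. Take $k\le k_0$ and write $\delta=\delta_k$. Each of
the two terms of $Y$ involves some number $j\le k$ of Brownian motions. On an
interval of length $z$, the sum in \eqref{osc} for that term has $L^p$ norm
at most $jz+2dj\delta_j\le k(z+4d\delta)$, by scaling and \eqref{jdelta}.
Hence, for $x>0$,
$$\Big\|\osc_{|w-\tau|\le2x\delta}\widetilde Y(w)\Big\|_{2p}
\le C\sqrt{p\,k\delta\,(x+d)}.$$
If $x\delta<|t_r-\tau|\le2x\delta$, then $Y(t_r)\ge Y(\tau)$ and \eqref{curv}
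force this oscillation to exceed $x^2\sqrt{k\delta}/3$. By Markov's
inequality,
$$\bbp\big(x\delta<|t_r-\tau|\le2x\delta\big)
\le\Big(\frac{Cp(x+d)}{x^4}\Big)^p.$$
Let $x_0$ be a large absolute multiple of $p^{1/3}+(pd)^{1/4}$. At
$x=2^ix_0$, $i\ge0$, the right side is at most $8^{-ip}$, and summing over
$i$ gives $\|t_r-\tau\|_p\le4x_0\delta$. By the choice of $d$, we have
$d\le C(p^{1/3}+(pd)^{1/4})$, and so $d\le Cp^{1/3}$. As $k_0$ was arbitrary,
the maximizer of $H_{0,k}(u,v)$ always satisfies
\begin{equation}\label{dev}
\big\|t_r(u,v)-u-(v-u)\tau_{k,r}\big\|_p\le Cp^{1/3}\delta_k(v-u).
\end{equation}

We next show that $g_k\to\infty$, so that \eqref{dev} has content. Let
$\delta=\delta_k$ and $0<x<1/2$, and put
$$Y_\pm=H_{0,k}(0,1\pm x\delta)+H_{k,2k}(1\pm x\delta,2),\qquad
\Delta=Y_+-Y_-.$$
By \eqref{scale}, $\bbe Y_+=\bbe Y_-\ge F(k)(2-x^2\delta^2)$. Since
$H_{0,2k}(0,2)\ge\max(Y_+,Y_-)$,
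\begin{equation}\label{gain}
2\sqrt k\,(g_{2k}-g_k)\ge\tfrac12\|\Delta\|_1-x^2\sqrt{k\delta}.
\end{equation}
Let $t^-_r\le t^+_r$, $1\le r\le2k$, be the maximizers in $Y_-$ and $Y_+$.
By scaling, the two halves contribute $2x\delta\sum_{r\le k}\bbe t_r(0,1)$
and $2x\delta\sum_{r\le k}(1-\bbe t_r(0,1))$ to $\bbe\sum_r(t_r^+-t_r^-)$.
This expectation thus equals $2xk\delta$, and
$\|\Delta\|_2\le C\sqrt{xk\delta}$ by \eqref{pisier}. By \eqref{dev}, there
are deterministic $c_r$ with $\|t^\pm_r-c_r\|_6\le C\delta$. Let $I_r$ be the
interval of center $c_r$ and radius $x^{-1/4}\delta$, and let $G$ be the sum
over $r\le2k$ of the increments of $W_r$ over $I_r$. The part of
$[t_r^-,t_r^+]$ outside $I_r$ has expected length at most $Cx^{5/4}\delta$.
Gaussian integration by parts then gives, for small $x$,
$$\bbe(\Delta G)=\bbe\sum_r\big|[t_r^-,t_r^+]\cap I_r\big|\ge xk\delta.$$
On the other hand, $\|G\|_8\le Cx^{-1/8}\sqrt{k\delta}$, so by H\"older's
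inequality
$$\bbe(\Delta G)\le\|\Delta\|_1^{3/4}\|\Delta\|_2^{1/4}\|G\|_8
\le C\|\Delta\|_1^{3/4}(k\delta)^{5/8}.$$
Therefore $\|\Delta\|_1\ge cx^{4/3}\sqrt{k\delta}$. With $x$ a small absolute
constant, \eqref{gain} becomes $g_{2k}\ge g_k+cg_k^{-1/3}$. It follows that
$g_{2^j}^{4/3}\ge cj$ and, as $F$ is monotone, that
$g_k\ge c(\log k)^{3/4}$. By \eqref{slow}, $F(ik)/F(k)\to\sqrt i$ for every
integer $i\ge1$, so the monotone function $F$ is regularly varying of index
$1/2$. We have proved:

\begin{theorem}\label{thmdev}
The bound \eqref{dev} holds for all $1\le r\le k$, $p\ge1$ and $u\le v$. The
sequence $(g_k)$ is slowly varying, and $g_k\ge c(\log k)^{3/4}$.
\end{theorem}

These estimates also locate the near-maximizers. By \eqref{curv}, every
vector $0\le t_1\le\dots\le t_k\le1$ satisfies
$$\sum_jW_j(t_j)\le Y(t_r)\le F(k)-\tfrac13F(k)(t_r-\tau_{k,r})^2
+\sup_w|\widetilde Y(w)|.$$
The last term is $o(F(k))$ in $L^2$ by \eqref{crude}. If
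$r=\lfloor xk\rfloor$ with $0<x<1$, then $\tau_{k,r}\to x$ by slow variation.
Using finitely many values of $x$ and the monotonicity of $r\mapsto t_r$, we
obtain:

\begin{corollary}\label{cornear}
As $k\to\infty$, $H_{0,k}(0,1)/F(k)\to1$ in $L^2$. If random vectors
$0\le t_1\le\dots\le t_k\le1$ satisfy $\sum_rW_r(t_r)/F(k)\to1$ in
probability, then $\max_r|t_r-r/k|\to0$ in probability.
\end{corollary}

\section{The Limiting Constant}

We now compare $g_{Nk}$ with $g_k$, for fixed $N\ge2$ and $k\to\infty$. Write
$g=g_k$ and $\delta=\delta_k$, so that $\delta\to0$, and let
$H_i=H_{(i-1)k,ik}$. By \eqref{concat},
\begin{equation}\label{blocks}
H_{0,Nk}(0,N)=\max_h\sum_{i=1}^NH_i(i-1+\delta h_{i-1},\,i+\delta h_i),
\end{equation}
where $h_0=h_N=0$ and the numbers $i+\delta h_i$ are nondecreasing. The left
side has mean $N\sqrt k\,g_{Nk}$.

First we restrict \eqref{blocks} to
$\max_i|h_i|\le J:=\lfloor\delta^{-1/2}\rfloor$. An optimal $h$ is given by
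$i+\delta h_i=t_{ik}(0,N)$ for $0<i<N$. By \eqref{slow}, we have
$\delta_{Nk}\le\delta$ and $\tau_{Nk,ik}=i/N+O_N(1/g)=i/N+o(\delta)$. Hence
$\|h_i\|_4=O_N(1)$ by \eqref{dev}, and the restriction changes the maximum
with probability $O_N(\delta^2)$. The change is at most
$H_{0,Nk}(0,N)-\sum_iH_i(i-1,i)$, whose $L^2$ norm is $O_N(\sqrt k)$ by
\eqref{crude} and \eqref{slow}. By the Cauchy--Schwarz inequality, the
expected change is $O_N(\delta\sqrt k)=o(\sqrt{k\delta})$.

Next we extract the main random term of each block. Write
$W_{i,r}=W_{(i-1)k+r}$ and $c_{i,r}=i-1+\tau_{k,r}$, and set
$$\beta_i(y)=\frac1{\sqrt{k\delta}}\sum_{r=1}^k
\big(W_{i,r}(c_{i,r}+\delta y)-W_{i,r}(c_{i,r})\big).$$
For every $k$, the $\beta_i$ are independent two-sided standard Brownian
motions. For $|x|,|y|\le J+1$, define a centered remainder $E_i(x,y)$ by
\begin{equation}\label{rem}
\widetilde H_i(i-1+\delta x,i+\delta y)=\sum_{r=1}^kW_{i,r}(c_{i,r})
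+\sqrt{k\delta}\,\big(\beta_i(y)+E_i(x,y)\big).
\end{equation}
By \eqref{scale}, the mean which has been removed here is
$$F(k)\Big(1+\frac\delta2(y-x)\Big)-\sqrt{k\delta}\,q(y-x),\qquad
q(z)=\frac{1+\delta z/2-\sqrt{1+\delta z}}{\delta^2}.$$
We have $q(0)=q'(0)=0$, and $q''(z)\to1/4$ uniformly on $|z|\le2J+2$. The
linear terms cancel when summed over $i$, and the first sum in \eqref{rem} is
centered and does not depend on $h$. Thus \eqref{blocks} becomes
\begin{multline}\label{flow}
Ng^{1/3}(g_{Nk}-g)\\
=\bbe\max_{|h_i|\le J}\sum_{i=1}^N
\big(\beta_i(h_i)-q(h_i-h_{i-1})+E_i(h_{i-1},h_i)\big)+o(1).
\end{multline}

The remainders do not tend to zero. We show that they contribute a bounded
amount per block, uniformly in $N$, at the price of a small change in $q$.
For integers $|a|,|b|\le J$, let $M_i(a,b)$ be the supremum of $|E_i|$ over
the square $[a,a+1]\times[b,b+1]$. We claim that, for large $k$ and all
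$p\ge1$,
\begin{equation}\label{Mbound}
\|M_i(a,b)\|_{2p}\le Cp^{2/3}(1+|a-b|)^{1/2}.
\end{equation}
Consider first the corner $(a,b)$. By \eqref{dev}, the $r$th coordinate of
the maximizer there is within $\delta(|a-b|+Cp^{1/3})$ of $c_{i,r}+\delta b$
in $L^p$. Hence \eqref{pisier} gives
$$\|E_i(a,b)\|_{2p}\le C\sqrt p\,(|a-b|+p^{1/3})^{1/2}.$$
Next let $K(x,y)=H_i(i-1+\delta x,i+\delta y)/\sqrt{k\delta}$. By \eqref{osc}
and \eqref{dev}, the oscillation of $\widetilde K$ along each side of the
square has $L^{2p}$ norm at most $Cp^{2/3}$. To reach the interior, put
$$Q(x,y)=K(x,y)-K(x,b)-K(a,y)+K(a,b).$$
By \eqref{super}, $0\le Q(x,y)\le Q(a+1,b+1)$ on the square, and
$\bbe Q(a+1,b+1)\le\max q''\le1$. So
$|\widetilde Q(x,y)|\le|\widetilde Q(a+1,b+1)|+1$. It follows that
$|\widetilde K(x,y)-\widetilde K(a,b)|$ is at most $1$ plus twice the sum of
the oscillations along the four sides. Finally, the oscillation of $\beta_i$
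on $[b,b+1]$ has $L^{2p}$ norm at most $C\sqrt p$. This proves
\eqref{Mbound}.

If $\|M\|_p\le Ap^{2/3}$ for all $p\ge1$, with $A\ge1$, then expanding the
exponential gives $\bbe e^M\le e^{CA^3}$. Thus
$$\log\bbe e^{M_i(a,b)}\le C(1+|a-b|)^{3/2}.$$
Fix $0<\varepsilon<1/12$. If $a_i=\lfloor h_i\rfloor$, then
$(h_i-h_{i-1})^2\ge\frac12(a_i-a_{i-1})^2-1$. We bound the maximum over
$(a_i)$ by the logarithm of a sum of exponentials. Since the blocks are
independent, Jensen's inequality gives
\begin{multline}\label{entropy}
\bbe\max_{|h_i|\le J}\sum_{i=1}^N
\big(|E_i(h_{i-1},h_i)|-\varepsilon(h_i-h_{i-1})^2\big)\\
\le N\varepsilon+N\log\sum_{z\in\bbz}e^{C(1+|z|)^{3/2}-\varepsilon z^2/2}
=:NC_\varepsilon,
\end{multline}
where $C_\varepsilon$ is finite and depends on neither $N$ nor $k$.

The quantity $A_N$ in \eqref{AN} is finite, because
$\sum_i(h_i-h_{i-1})^2\ge\max_ih_i^2/N$. By Brownian scaling, replacing the
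coefficient $1/2$ in \eqref{AN} by $\lambda/2$ multiplies $A_N$ by
$\lambda^{-1/3}$. For large $k$ we have $|q(z)-z^2/8|\le\varepsilon z^2/2$ on
$|z|\le2J$. Combine \eqref{flow} with \eqref{entropy}, using monotone
convergence as $J\to\infty$ for the lower bound. We find that every limit
point of $g_k^{1/3}(g_{Nk}-g_k)$ lies between
$$b^-_N=(\tfrac14+3\varepsilon)^{-1/3}A_N-C_\varepsilon
\quad\text{and}\quad
b^+_N=(\tfrac14-3\varepsilon)^{-1/3}A_N+C_\varepsilon.$$
Since $g_{Nk}/g_k\to1$, the same is true of
$\frac34(g_{Nk}^{4/3}-g_k^{4/3})$. Sum along $k=N^j$, and pass to all $k$ by
slow variation. This yields
$$\frac{b^-_N}{\log N}\le\liminf_{k\to\infty}\frac{3g_k^{4/3}}{4\log k}
\le\limsup_{k\to\infty}\frac{3g_k^{4/3}}{4\log k}\le\frac{b^+_N}{\log N}.$$
The two middle terms are therefore finite, and they are positive by Theorem
\ref{thmdev}. They depend on neither $N$ nor $\varepsilon$. Letting
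$N\to\infty$ and then $\varepsilon\to0$ bounds them below by
$4^{1/3}\limsup A_N/\log N$ and above by $4^{1/3}\liminf A_N/\log N$. All
four quantities must then coincide, which gives:

\begin{theorem}\label{thmconst}
The limit $\kappa=\lim A_N/\log N$ exists in $(0,\infty)$. For independent
standard Brownian motions $W_r$, as $k\to\infty$,
$$\bbe\max_{0\le t_1\le\dots\le t_k\le1}\sum_{r=1}^kW_r(t_r)
\sim4\sqrt k\,\Big(\frac\kappa3\log k\Big)^{3/4}.$$
\end{theorem}

\section{Cyclic Markovian Alphabet}

Let $\xi_1,\xi_2,\dots$ be iid integers with mean zero and finite variance
$s^2$, whose support generates $\bbz$. Let $X_n=X_0+\xi_1+\dots+\xi_n$ modulo
$m$, with the residues ordered as $1<\dots<m$ and with $X_0$ any fixed
residue. Constants may now depend on the step law and on the number $\ell$ of
rows considered. Put $\phi(\theta)=\bbe e^{i\theta\xi_1}$ and
$\theta_j=2\pi j/m$. Then $\phi\ne1$ off $2\pi\bbz$, and
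$1-\phi(\theta)\sim s^2\theta^2/2$ as $\theta\to0$.

The chain is finite and irreducible. As $n\to\infty$, its centered counts
$(a^r_{\lfloor nt\rfloor}-nt/m)/\sqrt n$ therefore converge weakly to a
Brownian motion $B=(B^1,\dots,B^m)$, whose covariance matrix $\Sigma$ does not
depend on the initial law. Under the uniform initial law, the sums
$\sum_{k\le n}e^{i\theta_jX_k}$, $1\le j<m$, are orthogonal. Their second
moments divided by $n$ tend to $f(\theta_j)$, where
$$f=\operatorname{Re}\frac{1+\phi}{1-\phi}=\frac{1-|\phi|^2}{|1-\phi|^2}.$$
Fourier inversion then gives
$\Sigma_{r,r'}=m^{-2}\sum_{j=1}^{m-1}f(\theta_j)e^{i(r-r')\theta_j}$. The
function $\psi(\theta)=s^2\sin^2(\theta/2)f(\theta)$ extends continuously to
the circle, with $\psi(0)=1$. By dominated convergence, as $m\to\infty$,
\begin{equation}\label{var}
\Sigma_{1,1}=\frac1{s^2}\sum_{j=1}^{m-1}
\frac{\psi(\theta_j)}{m^2\sin^2(\pi j/m)}
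\longrightarrow\frac2{s^2}\sum_{j\ge1}\frac1{\pi^2j^2}=\frac1{3s^2}.
\end{equation}
For fixed $m$, \eqref{lip} and \eqref{greene} show, as in \cite{HL2}, that
jointly in $\ell$,
\begin{equation}\label{Lm}
\frac{R^\ell_n-n/m}{\sqrt n}\Rightarrow
L^\ell_m:=\Lambda_\ell(B)-\Lambda_{\ell-1}(B).
\end{equation}
Here $B$ is taken on $[0,1]$, $\Lambda_0=0$, and $L_m=L^1_m$.

To compare $B$ with independent Brownian motions, say that a Brownian motion
indexed by $\bbz/m\bbz$ has {\it spectrum} $\chi$ if its covariance matrix
has the eigenvalue $\chi(\theta_j)$ on the vector $(e^{ir\theta_j})_r$. The
process
$$V_r=\tfrac12s\sqrt m\,(B^r-B^{r+1})$$
has spectrum $\psi$ at the nonzero frequencies and $0$ at frequency zero. It
determines $B$, since $\sum_rB^r=0$. We may thus realize $V$ as the square
root of its covariance matrix applied to $(W_1,\dots,W_m)$. For a fixed
integer $d\ge0$, the process $(V_{r+d}-W_r)_r$ then has spectrum
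$|e^{id\theta}\sqrt{\psi(\theta)}-1|^2$ at the nonzero frequencies and $1$ at
frequency zero. Given $\varepsilon>0$, this spectrum is at most
\begin{equation}\label{three}
\varepsilon^2+K_\varepsilon|1-e^{i\theta}|^2+\mathbf 1_{\{\theta=0\}},
\end{equation}
with $K_\varepsilon$ independent of $m$.

For $k<m$ consider the seminorm $\|P\|_*=\max|\sum_{r\le k}P_r(t_r)|$, the
maximum being over $0\le t_1\le\dots\le t_k\le1$. Its expectation increases
with the spectrum of $P$, by Jensen's inequality, and is subadditive in the
spectrum, by the triangle inequality. The first term of \eqref{three}
contributes at most $2\varepsilon F(m)$. The second is a multiple of the
spectrum of $(W_r-W_{r+1})_r$. By \cite{Ba} and \cite{GTW}, the largest weight
\eqref{weight} for $k+1$ independent standard Brownian motions has the law of
the top eigenvalue of the GUE of size $k+1$, whose mean is $O(\sqrt k)$. So
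the second term contributes $O_\varepsilon(\sqrt m)$. The third is the
spectrum of the process whose coordinates all equal $m^{-1}\sum_rW_r$, and it
contributes $O(\sqrt m)$. Since $F(m)/\sqrt m\to\infty$, we have, uniformly in
$k<m$,
\begin{equation}\label{compare}
\bbe\max_{0\le t_1\le\dots\le t_k\le1}
\Big|\sum_{r\le k}(V_{r+d}-W_r)(t_r)\Big|=o(F(m)).
\end{equation}

Put $\mu_m=2g_m/s$. By \eqref{weight}, \eqref{var} and \eqref{compare},
\begin{equation}\label{unif}
\bbe\sup_t\Big|\frac{B[t]}{\mu_m}-\frac1{F(m)}\sum_{r<m}W_r(t_r)\Big|\to0.
\end{equation}
Corollary \ref{cornear} now gives $\Lambda_1(B)/\mu_m\to1$ in $L^1$. For
fixed $\ell$, clearly $\Lambda_\ell(B)\le\ell\Lambda_1(B)$. For a lower
bound, let $t$ be the maximizer of $H_{0,m-\ell}(0,1)$. It describes a path
on the letters $1,\dots,m-\ell+1$. The translates of this path by
$d=0,\dots,\ell-1$ letters are admissible for $\Lambda_\ell$, and have weights
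$$B^{m-\ell+1+d}(1)+\frac2{s\sqrt m}\sum_{r\le m-\ell}V_{r+d}(t_r).$$
By \eqref{compare} and Corollary \ref{cornear}, each weight divided by
$\mu_m$ tends to $1$ in $L^1$. Hence
\begin{equation}\label{first}
\Lambda_\ell(B)/\mu_m\to\ell\quad\text{in }L^1.
\end{equation}

Turning to fluctuations, let $t^1,\dots,t^\ell$ be optimal paths for
$\Lambda_\ell(B)$. Each has weight between
$\Lambda_\ell(B)-(\ell-1)\Lambda_1(B)$ and $\Lambda_1(B)$. By \eqref{unif},
\eqref{first} and Corollary \ref{cornear}, $\max_{j,r}|t^j_r-r/m|\to0$ in
probability. Let $G_m$ be the weight of the deterministic path $t_r=r/m$. It
is a centered normal variable of variance $\Sigma_{1,1}$. The covariance
matrix of $V$ is at most $\max\psi$ times the identity, so \eqref{pisier}
gives
\begin{equation}\label{lin}
\Var\big(\Lambda_\ell(B)-\ell G_m\big)\le
\frac Cm\,\bbe\sum_{j\le\ell}\sum_{r<m}\Big|t^j_r-\frac rm\Big|\to0.
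\end{equation}
Thus $L^\ell_m-\bbe L^\ell_m-G_m\to0$ in $L^2$, for every fixed $\ell$.

It remains to let $m$ and $n$ grow together. Suppose that $m\to\infty$ and
$m\le n^{1/15}$. The mean hitting time $u(x)$ of $0$ from $x$ solves
$u(x)-\bbe u(x+\xi_1)=1-m\mathbf 1_{\{x=0\}}$, with $u(0)=0$. Hence
$$u(x)=\sum_{j=1}^{m-1}\frac{1-e^{i\theta_jx}}{1-\phi(\theta_j)}=O(m^2).$$
Cut the word at its returns to $X_0$. The excursion lengths $T_j$ are iid
with mean $m$, and $\|T_j\|_4=O(m^2)$ by the Markov property. Let
$\zeta_j\in\bbr^m$ be the increment, over the $j$th excursion, of the
function $y$ in \eqref{greene}. The $\zeta_j$ are iid and centered, and their
Euclidean norms satisfy $|\zeta_j|\le T_j$. By the regenerative formula for
the asymptotic covariance, their covariance matrix is $m\Sigma$.

Put $\nu=\lfloor n/m\rfloor$. By Chebyshev's inequality, with probability
tending to one, the number of excursions completed by time $n$ is within
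$m\sqrt n$ of $\nu$. By \eqref{lip}, recording $y$ only at the ends of
excursions changes $\Lambda_\ell$ by $O_\bbp(m^3n^{1/4})$. By \eqref{lip} and
Doob's inequality, using exactly $\nu$ excursions changes it by a further
$O_\bbp(m^3(m\sqrt n)^{1/2})$. Both errors are $o_\bbp(\sqrt n)$.

After division by $\sqrt n$, we are left with a maximum of at most
$(\nu+1)^{\ell m}$ linear forms in the vectors $\zeta_j/\sqrt n$, $j\le\nu$.
Each form adds up $\ell$ coordinates of each vector. We apply Lindeberg's
method as in \cite{Ch}. Replace the maximum by $b^{-1}\log\sum e^{b(\cdot)}$,
with $b=m(\log n)^2$, at a cost $O(1/\log n)$. Compose finitely many of these
smoothed maxima with a test function having three bounded derivatives. The
third derivative of the result, along a vector $z$ in the $j$th variable, is
at most $Cb^2|z|^3$. Replacing the $\zeta_j$ one at a time by independent
$N(0,m\Sigma)$ vectors therefore changes its expectation by
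$$O(\nu b^2m^6n^{-3/2})=O\big(m^7n^{-1/2}(\log n)^4\big)=o(1),$$
uniformly over translates of the test function. The normalized Gaussian
partial sums have the law of $\sqrt{m\nu/n}\,B(j/\nu)$, $j\le\nu$. The factor
$\sqrt{m\nu/n}=1+O(m/n)$ is negligible by \eqref{first}. By \eqref{lip},
sampling $B$ on this grid changes $\Lambda_\ell(B)$ by
$O_\bbp(m\sqrt{\log n/\nu})=o_\bbp(1)$. So the two sides of \eqref{Lm}, after
subtracting $\bbe L_m^\ell$, have the same joint limit law.

Together with \eqref{var}, \eqref{first}, \eqref{lin} and Theorem
\ref{thmconst}, this proves:

\begin{theorem}\label{thmcyc}
Let $(X_n)_{n\ge0}$ be a random walk modulo $m$, started at any residue. Let
its step law be a fixed law on $\bbz$ with mean zero and finite variance
$s^2$, whose support generates $\bbz$. Let $L_m$ be the limit in law of
$(LI_n-n/m)/\sqrt n$ as $n\to\infty$. Then, as $m\to\infty$,
$$\bbe L_m\sim\frac8s\Big(\frac\kappa3\log m\Big)^{3/4},\qquad
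\Var L_m\to\frac1{3s^2},$$
and $L_m-\bbe L_m\Rightarrow N(0,1/(3s^2))$. Moreover, if $m=m(n)\to\infty$
with $m\le n^{1/15}$, then
$$\frac{LI_n-n/m}{\sqrt n}-\bbe L_m\Rightarrow N\Big(0,\frac1{3s^2}\Big).$$
\end{theorem}

The variable $G_m$ in \eqref{lin} does not depend on $\ell$. The argument has
therefore also described the top of the Young diagram:

\begin{corollary}\label{corrsk}
For the walk of Theorem \ref{thmcyc} and every fixed $\ell$, we have
$\bbe L^\ell_m\sim\bbe L_m$ as $m\to\infty$, and
$$\big(L^1_m-\bbe L^1_m,\dots,L^\ell_m-\bbe L^\ell_m\big)
\Rightarrow(G,\dots,G),$$
where $G$ is a single $N(0,1/(3s^2))$ variable. If $m=m(n)\to\infty$ with
$m\le n^{1/15}$, then the vector
$\big((R^j_n-n/m)/\sqrt n-\bbe L^j_m\big)_{j\le\ell}$ has the same limit.
\end{corollary}

\begin{Rem}\label{drift}
The closing remark of \cite{HL1} interpolates between a traceless GUE matrix
and a Gaussian multiple of the identity. By Corollary \ref{corrsk}, the top
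rows for a diffusive walk fluctuate as at the second extreme. The mean zero
assumption is needed. If the steps have finite variance and nonzero mean,
then $f$ is bounded. Comparison with the GUE then gives $\bbe L_m=O(1)$, and
\eqref{pisier} gives $\Var L_m=O(1/m)$.
\end{Rem}

\section{Planar Binary Words}

We return to \eqref{Un}. The points $x_1,\dots,x_n$ are either iid uniform in
$[0,1]^2$ or, when $n$ is a square, the centers of the cells of the regular
$\sqrt n\times\sqrt n$ grid. The $Z_i$ are iid fair signs, independent of the
points. Put
$$m=\big\lfloor\sqrt n\,(\log n)^{-3/5}\big\rfloor,\qquad K=\sqrt n/m,\qquad
\varepsilon_n=(\log n)^{-1/20},$$
and divide the square into $m^2$ equal cells. Let $N_c$ be the number of
points in the cell $c$. With probability tending to one,
\begin{equation}\label{equi}
|N_c-K^2|\le\varepsilon_nK^2\quad\text{for all }c.
\end{equation}
For uniform points this follows from Chernoff's bound, as
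$\varepsilon_n^2K^2\sim(\log n)^{11/10}$. For the grid, $N_c=K^2+O(K)$.

Number the columns of cells from right to left. For the $j$th cell from the
bottom in column $r$, let
$$G_c=\sqrt m\,\big(W_r(j/m)-W_r((j-1)/m)\big),$$
where the $W_r$ are independent of the points. The $G_c$ are iid standard
normal. Given the points, construct $S(c)$ as the quantile transform of
$G_c$, and then choose the signs in $c$ uniformly given their sum.
Tusn\'ady's inequality \cite{BM} states that
$$|S(c)-\sqrt{N_c}\,G_c|\le2+G_c^2/4.$$
Let $\Omega_n$ be the event that \eqref{equi} holds and that
$|G_c|\le2\sqrt{\log n}$ for all $c$. Then $\bbp(\Omega_n)\to1$. On
$\Omega_n$, for large $n$, the errors $e_c=S(c)-KG_c$ satisfy
$|e_c|\le2+2\varepsilon_nK|G_c|$. Moreover, $e_c$ is an odd function of
$G_c$. Condition on the points and on the $|G_c|$, and apply the contraction
principle to the signs of the $G_c$. With maxima taken over the down-sets $D$
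which are unions of cells, this gives
\begin{align}\label{contr}
\bbe\Big(\mathbf 1_{\Omega_n}\max_D\Big|\sum_{c\subset D}e_c\Big|\Big)
&\le\big(\sqrt{2\pi}+2\varepsilon_nK\big)\,
\bbe\max_D\Big|\sum_{c\subset D}G_c\Big|\nonumber\\
&\le C\varepsilon_nK\sqrt m\,F(m)=o(\sqrt n\,g_m).
\end{align}
For the constant term we used Jensen's inequality and
$\bbe|G_c|=\sqrt{2/\pi}$.

For an arbitrary down-set $D$, let $mt_r(D)$ be the number of cells of column
$r$ contained in $D$. Then $0\le t_1(D)\le\dots\le t_m(D)\le1$. If a cell
meets $D$, every cell strictly below it and to its left lies in $D$. So each
rising diagonal of cells has at most one cell that meets $D$ without being
contained in it. On $\Omega_n$, these cells hold at most
$4mK^2=O(\sqrt n(\log n)^{3/5})=o(\sqrt n\,g_m)$ points. With \eqref{contr},
this shows that
\begin{equation}\label{unifpl}
\sup_D\Big|\frac{S(D)}{\sqrt n\,g_m}
-\frac1{F(m)}\sum_{r=1}^mW_r(t_r(D))\Big|\to0\quad\text{in probability}.
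\end{equation}
Every nondecreasing vector of multiples of $1/m$ in $[0,1]$ is some $t(D)$.
Rounding all the $t_r$ down to such multiples changes $\sum_rW_r(t_r)$ by
$O_\bbp(\sqrt{m\log m})=o_\bbp(F(m))$, uniformly in $t$. Writing
$M_n=\max_DS(D)$, we deduce from Corollary \ref{cornear} that
\begin{equation}\label{lln}
\frac{M_n}{\sqrt n\,g_m}\to1\quad\text{in probability}.
\end{equation}

Let $D^*$ be an optimal down-set and $D_0=\{(u,v):u+v\le1\}$. By
\eqref{unifpl} and \eqref{lln}, Corollary \ref{cornear} applies to $t(D^*)$.
Hence, for every $\eta>0$, the symmetric difference $D^*\triangle D_0$ lies in
the strip $\{|u+v-1|\le\eta\}$ with probability tending to one.

Now let $\Gamma=M_n-S(D_0)$, and let $\Gamma_i$ be its value when
$(x_i,Z_i)$ is replaced by an independent copy $(x_i',Z_i')$. Since $D^*$
remains available after the replacement,
$$\Gamma-\Gamma_i\le\mathbf 1_{D^*\triangle D_0}(x_i)
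+\mathbf 1_{D^*\triangle D_0}(x_i').$$
The strip holds at most $C\eta n+o(n)$ points on average. The Efron--Stein
inequality therefore gives
$$\Var\Gamma\le\sum_{i=1}^n\bbe(\Gamma-\Gamma_i)_+^2\le C\eta n+o(n).$$
As $\eta$ is arbitrary, $\Var\Gamma=o(n)$. In particular $\Var M_n=O(n)$, so
\eqref{lln} implies $\bbe M_n\sim\sqrt n\,g_m$. Moreover, by \eqref{Un},
$$U_n-\bbe U_n=\sum_{i=1}^nZ_i\big(2\cdot\mathbf 1_{D_0}(x_i)-1\big)
+2\widetilde\Gamma,$$
and the sum on the right is a sum of $n$ iid fair signs. Since
$\log m\sim\frac12\log n$, Theorem \ref{thmconst} and the central limit
theorem give:

\begin{theorem}\label{thmpl}
Let $n$ points be iid uniform in the unit square, or form a regular
$\sqrt n\times\sqrt n$ grid. Give them iid fair signs, independent of the
points, and let $U_n$ be the number of points left out by a maximum up-right
matching. Then, as $n\to\infty$,
$$\bbe U_n\sim8\sqrt n\,\Big(\frac\kappa6\log n\Big)^{3/4},\qquad
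\Var U_n\sim n,\qquad\frac{U_n-\bbe U_n}{\sqrt n}\Rightarrow N(0,1).$$
\end{theorem}

\begin{Rem}
The longest increasing subword of a planar binary word has length
$(n+U_n)/2$. On the grid, $(n-U_n)/2$ is the Hamming distance from a uniformly
random Boolean function to the monotone functions. Theorem \ref{thmpl} gives
a normal limit for both. For fair signs on a line, $U_n/\sqrt n$ converges
instead to $2\max_{t\le1}W_1(t)-W_1(1)$, which is the $2\times2$ traceless GUE
law of \cite{HL1}. There the optimal cut stays random on the macroscopic
scale. In the plane, the diverging factor $(\log n)^{3/4}$ holds it near the
antidiagonal.
\end{Rem}

\begin{thebibliography}{99}

\bibitem{BDJ} J.~Baik, P.~Deift and K.~Johansson, On the distribution of the
length of the longest increasing subsequence of random permutations,
{\it J. Amer. Math. Soc.} 12 (1999), 1119--1178.

\bibitem{dBL} E.~del Barrio and J.-M.~Loubes, Central limit theorems for
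empirical transportation cost in general dimension, {\it Ann. Probab.} 47
(2019), 926--951.

\bibitem{Ba} Yu.~Baryshnikov, GUEs and queues, {\it Probab. Theory Related
Fields} 119 (2001), 256--274.

\bibitem{BM} J.~Bretagnolle and P.~Massart, Hungarian constructions from the
nonasymptotic viewpoint, {\it Ann. Probab.} 17 (1989), 239--256.

\bibitem{Ch} S.~Chatterjee, A simple invariance theorem, arXiv:math/0508213.

\bibitem{ChG} G.~P.~Chistyakov and F.~G\"otze, Distribution of the shape of
Markovian random words, {\it Probab. Theory Related Fields} 129 (2004),
18--36.

\bibitem{DEP} B.~Dembin, D.~Elboim and R.~Peled, Minimal surfaces in strongly
correlated random environments, preprint, 2025.

\bibitem{GTW} J.~Gravner, C.~A.~Tracy and H.~Widom, Limit theorems for height
fluctuations in a class of discrete space and time growth models,
{\it J. Stat. Phys.} 102 (2001), 1085--1132.

\bibitem{HK} C.~Houdr\'e and D.~Kidonakis, Markovian random words, a Gaussian
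random matrix model and beyond, arXiv:2610.12950.

\bibitem{HL1} C.~Houdr\'e and T.~J.~Litherland, Asymptotics for the length of
the longest increasing subsequence of a binary Markov random word,
arXiv:1110.1324.

\bibitem{HL2} C.~Houdr\'e and T.~J.~Litherland, On the limiting shape of Young
diagrams associated with Markov random words, arXiv:1110.4570.

\bibitem{Jo} K.~Johansson, Discrete orthogonal polynomial ensembles and the
Plancherel measure, {\it Ann. of Math.} 153 (2001), 259--296.

\bibitem{KLM} R.~M.~Karp, M.~Luby and A.~Marchetti-Spaccamela, A probabilistic
analysis of multidimensional bin packing problems, {\it Proc. 16th ACM
Symposium on Theory of Computing} (1984), 289--298.

\bibitem{KP} J.~Kim and D.~Pollard, Cube root asymptotics, {\it Ann. Statist.}
18 (1990), 191--219.

\bibitem{Ku} G.~Kuperberg, Random words, quantum statistics, central limits,
random matrices, {\it Methods Appl. Anal.} 9 (2002), 99--118.

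\bibitem{LS} T.~Leighton and P.~Shor, Tight bounds for minimax grid matching
with applications to the average case analysis of algorithms,
{\it Combinatorica} 9 (1989), 161--187.

\bibitem{NP} C.~M.~Newman and M.~S.~T.~Piza, Divergence of shape fluctuations
in two dimensions, {\it Ann. Probab.} 23 (1995), 977--1005.

\bibitem{OPW} F.~Otto, M.~Palmieri and C.~Wagner, On minimizing curves in a
Brownian potential, preprint, 2025.

\bibitem{Pi} G.~Pisier, Probabilistic methods in the geometry of Banach
spaces, {\it Lecture Notes in Math.} 1206, Springer (1986), 167--241.

\bibitem{RT} W.~T.~Rhee and M.~Talagrand, Exact bounds for the stochastic
upward matching problem, {\it Trans. Amer. Math. Soc.} 307 (1988), 109--125.

\bibitem{Sh} P.~W.~Shor, The average-case analysis of some on-line algorithms
for bin packing, {\it Combinatorica} 6 (1986), 179--200.

\bibitem{TW} C.~A.~Tracy and H.~Widom, On the distributions of the lengths of
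the longest monotone subsequences in random words, {\it Probab. Theory Related
Fields} 119 (2001), 350--380.

\end{thebibliography}

\end{document}
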